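# A double-logarithmic limit to ingroup favoritism under second-order indirect reciprocity with groupwise information sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** When each group keeps its own reputations, ingroup favoritism can arise although nobody refers to group identity. Nakamura and Masuda showed that stern judging makes players help ingroup members more often than outgroup members by a margin of about 1/2. We ask how large this ingroup bias can be.

**Results:** We consider all second-order assignment rules with finitely many reputation values. There are $M$ equal groups, and a game is played within a group with probability $\theta\ge1/M$. In every equilibrium, the bias falls short of one by at least
$$(1-\theta)\left(\log_2\log_2\min\{M,\,1/(1-\theta)\}-3\right).$$
For $\theta\ge15/16$ and sufficiently rare errors, an explicit rule attains this bound up to a constant multiple of $1-\theta$. For any benefit-to-cost ratio above one, the rule can be made stable against rare mutant action rules once $\theta$ is close enough to one. With many groups and rare errors, stern judging maximizes the bias if $\theta\le5/14$, whereas a stable three-valued rule exceeds it if $\theta>1/2$ and the benefit-to-cost ratio exceeds $1/\theta$.

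**Conclusions:** A second-order single standard can produce almost perfect ingroup favoritism. At fixed $\theta$, it can come arbitrarily close to perfect favoritism if and only if there are two groups.

## Background

In indirect reciprocity, individuals help others to keep a reputation that attracts help in return [1]. Ingroup favoritism is stable in such models if the rules treat ingroup and outgroup members differently [2].

Nakamura and Masuda showed that this double standard is unnecessary [3]. In their model, each group has one observer, and all observers apply the same assignment rule. A donor follows the opinion of its own observer, so its action looks justified at home and may look unjustified elsewhere. They compared three binary rules and mixtures of two of them. The largest bias arose under stern judging (JG), with which players almost always help ingroup members and help outgroup members half of the time. They concluded that their model supports partial but not perfect favoritism.

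This leaves open whether the value 1/2 reflects the rules examined or the information structure. Later work extended the model to other binary norms and to competition between groups [4]. Reputations with more than two values have been studied under public [5] and private [6] assessment. We know of no bound on the bias that covers all second-order rules.

Here we derive such a bound and construct rules that attain it. An observer never sees the donor's group. It can only test whether a chain of actions agrees with its own opinions, and a sharp test requires that help is sometimes withheld from ingroup members. The cost of the best test is a double logarithm.

## Methods

### Model

An infinite population is divided into $M\ge2$ equal groups. A donor in group $k$ meets a recipient in group $\ell$ with probability $Q_{k\ell}$, where $Q_{kk}=\theta$ and $Q_{k\ell}=(1-\theta)/(M-1)$ for $\ell\ne k$. Cooperation (C) costs the donor $c>0$ and gives the recipient $b>c$. Defection (D) changes nothing. Throughout, we assume $1/M\le\theta<1$ and write
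$$\delta=1-\theta,\qquad \lambda=\frac{M\theta-1}{M-1},\qquad N=\min\{M,1/\delta\}.$$
Then $0\le\lambda\le\theta$ and $\delta\le1-\lambda\le2\delta$. We write $\log$ for the logarithm to base 2.

A *rule* consists of a finite set $S$ of reputation values, an action rule $\sigma:S\to\{\mathrm C,\mathrm D\}$, and assignment probabilities $\Phi(s'\mid a,s)$. A donor plays $\sigma(s)$, where $s$ is the recipient's reputation in the donor's group. Each observer then independently gives the donor reputation $s'$ with probability $\Phi(s'\mid a,s)$, where $a$ is the action and $s$ is that observer's opinion of the recipient. The rule is of second order because the donor's previous reputation is not used. We call $s$ *good* if $\sigma(s)=\mathrm C$ and *bad* otherwise.

Our bounds hold for every $\Phi$. In our constructions, an observer follows an intended rule with probability $1-\mu$ and assigns a uniformly random value otherwise. For binary reputations, this $\mu$ is twice the error probability in [3].

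### Analysis methods

#### Equilibria of the reputation dynamics

Let $p_k(\mathbf r)$ be the fraction of group $k$ with reputation vector $\mathbf r\in S^M$. As in [3],
$$\frac{d}{dt}p_k(\mathbf r)=-p_k(\mathbf r)+\sum_{j,\mathbf r'}Q_{kj}\,p_j(\mathbf r')\prod_{\ell=1}^M\Phi\bigl(r_\ell\mid\sigma(r'_k),r'_\ell\bigr).\tag{1}$$
We make no mean-field approximation. Instead, we follow a chain of players, each of whom acts as donor to the preceding one. Player $t$ has group $K_t$ and reputation vector $R_t$. The sequence $K_t$ is a Markov chain with transition matrix $Q$. Player $t$ takes the action $A_t=\sigma(R_{t-1}(K_t))$, and each $R_t(\ell)$ is drawn from $\Phi(\cdot\mid A_t,R_{t-1}(\ell))$.

Because $Q$ is symmetric, $p$ is an equilibrium of Eq. (1) exactly when $p_k(\mathbf r)/M$ is a stationary distribution of $(K_t,R_t)$. If $\mu>0$, all transition probabilities are positive, so the equilibrium is unique and globally attracting. We always use the stationary chain, indexed by all integers.

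Let $L_t$ be uniform among the groups other than $K_t$. Denote the distributions of $R_t(K_t)$ and $R_t(L_t)$ by $p_{\rm in}(s)$ and $p_{\rm out}(s)$. Without an argument, $p_{\rm in}$ and $p_{\rm out}$ denote the probabilities of a good value. The *ingroup bias* is $\rho=p_{\rm in}-p_{\rm out}$, and perfect favoritism means $\rho=1$.

#### Groups consistent with the observed actions

We can generate $K_t$ by keeping $K_{t-1}$ with probability $\lambda$ and otherwise *redrawing* it uniformly from all $M$ groups. Let $\tau\le t$ be the time of the latest redraw, and put
$$Y_t=\{\ell:\ \sigma(R_{i-1}(\ell))=A_i\text{ for all }\tau\le i\le t\}.$$
Let $Z_t$ be the set of groups in which $R_t$ is good. Write
$$y=|Y_t|/M,\qquad z=|Z_t|/M,\qquad x=|Y_t\cap Z_t|/M.$$

**Lemma 1.** *In every equilibrium of every rule,*
$$\mathbb E[x/y]=p_{\rm in},\qquad \mathbb E[z]=\frac{p_{\rm in}+(M-1)p_{\rm out}}{M}.\tag{2}$$
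*For any function $h$ on $(0,1]$, put $W(y)=yh(y)$, $W(0)=0$, and $\Delta=[W(x)+W(y-x)-W(y)]/y$. Then*
$$\lambda\,\mathbb E[\Delta]=(1-\lambda)\,\mathbb E[h(y)-W(z)-W(1-z)].\tag{3}$$

*Proof.* Condition on all reputation vectors, actions, and redraw times up to $t$. The group drawn at time $\tau$ is uniform and independent of the past. If it equals $k$, the likelihood of the subsequent actions and reputations is the indicator of $k\in Y_t$ times a product of values of $\Phi$ that does not involve $k$. Hence $K_t$ is conditionally uniform on $Y_t$. This gives the first identity in Eq. (2), and the second follows by counting.

Without a redraw at $t+1$, the next value of $y$ is $x$ with probability $x/y$ and $y-x$ otherwise. With a redraw, it is $z$ with probability $z$ and $1-z$ otherwise. Stationarity of $\mathbb E[h(y)]$ gives Eq. (3). ∎

#### Stability against invasion by mutants

Let $g(a,s)$ be the probability that $\Phi(\cdot\mid a,s)$ is good. A player's reputation is determined by its latest donation. Thus, for a rare mutant in group $k$ facing a recipient with vector $\mathbf r$, the payoff advantage of C over D is
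$$\Gamma(\mathbf r)=b\sum_\ell Q_{k\ell}\,[g(\mathrm C,r_\ell)-g(\mathrm D,r_\ell)]-c.\tag{4}$$
We call a rule *stable* if every rare mutant with a different action rule $S\to\{\mathrm C,\mathrm D\}$ earns strictly less than the residents. These mutants include the unconditional cooperators and defectors used in [3].

An intended rule is *$\eta$-conformist* if it has two properties. An action $a\ne\sigma(s)$, called a *mismatch*, always earns a bad reputation. Helping a good recipient earns a good reputation with probability at least $1-\eta$.

**Lemma 2.** *An $\eta$-conformist rule with $\mu>0$ is stable if $\delta<c/b<\theta(1-\mu)(1-\eta)-\delta$.*

*Proof.* The terms with $\ell\ne k$ contribute at most $\delta$ in absolute value to the sum in Eq. (4). The term $\ell=k$ is at least $\theta(1-\mu)(1-\eta)$ if $r_k$ is good, and at most zero if $r_k$ is bad. Hence $\sigma(r_k)$ is strictly optimal for every $\mathbf r$. Every $\mathbf r$ has positive probability. ∎

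## Results

**Theorem 1.**

*(a) Every equilibrium of every rule satisfies*
$$1-\rho\ge\delta\,(\log\log N-3).$$

*(b) Let $0<\eta\le1/4$ and $\delta\le\eta/4$. For every $M\ge2$, there is an $\eta$-conformist rule that satisfies*
$$1-\rho\le\delta\,(\log\log N+10/\eta)$$
*for all sufficiently small $\mu>0$. It is stable for sufficiently small $\mu>0$ if $\delta<c/b<\theta(1-\eta)-\delta$. If $M\ge\eta/(4\delta)$, it uses at most $2\log\log N+8$ reputation values.*

Taking $\eta=1/4$ shows that the infimum of $1-\rho$ over all rules is $\delta(\log\log N+O(1))$, uniformly in $M$ and $\theta\ge15/16$. For given $b>c$, fix $\eta\le1/4$ with $\eta<1-c/b$. The stability condition then holds for all small $\delta$. Therefore, requiring stability changes only the $O(1)$ term.

### Arbitrary rules

We prove Theorem 1(a). Put $u=1-x/y$. By Eq. (2) and $z\ge x$,
$$1-\rho=\mathbb E\Bigl[u+\frac{Mz-x/y}{M-1}\Bigr]\ge\mathbb E[\kappa],\qquad \kappa=u+(1-u)\frac{My-1}{M-1}.$$
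We apply Lemma 1 with $h(y)=\log\log(8/y)$. With $\Lambda=\log(8/y)\ge3$, we have
$$\Delta=(1-u)\log\Bigl(1+\frac1\Lambda\log\frac1{1-u}\Bigr)+u\log\Bigl(1+\frac1\Lambda\log\frac1u\Bigr)\ge0,\tag{5}$$
where a term with zero weight is zero. We claim that
$$\kappa-\lambda\Delta\ge(1-\lambda)\,[h(1/N)-h(y)-1].\tag{6}$$

If $y=1/M$, then $\Delta=0$ and $h(y)\ge h(1/N)$, so Eq. (6) holds. Suppose now that $y\ge2/M$. Then $\kappa\ge u+(1-u)y/2$. We show that $y/8$ lies between the two sides of Eq. (6).

*Left-hand side.* Let $H$ be the binary entropy in bits. If $u\ge1/2$, then
$$\Delta\le\frac{H(u)}{\Lambda\ln2}<\frac12,\qquad \kappa\ge\frac12+\frac y4.$$
If $u<1/2$, then $\kappa\ge u+y/4$. The first term of Eq. (5) is at most $u/(\Lambda\ln^22)$. To the second term we apply the tangent bound $\log(1+v)\le1+(v-1)/(2\ln2)$. Using $u\ln(a/u)\le a/e$, we obtain
$$\Delta\le u+\frac{u}{2\Lambda\ln^22}\ln\frac{e^2y}{8u}\le u+\frac{e\,y}{48\ln^22}\le u+\frac y8.$$
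In both cases, $\kappa-\lambda\Delta\ge\kappa-\Delta\ge y/8$.

*Right-hand side.* Put $v=Ny$, so that $h(1/N)-h(y)=\log(1+\Lambda^{-1}\log v)$. If $v\le8$, this is at most 1. If $v>8$, then
$$h(1/N)-h(y)-1\le\log\Bigl(1+\frac{\log(v/8)}6\Bigr)\le\frac{v}{48\ln2}\le\frac v{16}.$$
Because $1-\lambda\le2/N$, the right-hand side of Eq. (6) is at most $y/8$. This proves the claim.

By concavity of the logarithm, $W(z)+W(1-z)\le\log(3+H(z))\le2$. Taking expectations in Eq. (6) and using Eq. (3), we obtain
$$1-\rho\ge(1-\lambda)\,[\log\log(8N)-3].$$
Theorem 1(a) follows from $1-\lambda\ge\delta$ and $\rho\le1$. ∎

### Two groups

For the constructions in this and the next subsection, it suffices to prove a strict bound for every stationary distribution at $\mu=0$. Indeed, every limit point of the equilibria as $\mu\to0$ is such a distribution.

**Theorem 2.** *Let $M=2$ and $0<\xi<1$. There is a three-valued $\xi$-conformist rule with $1-\rho<5\xi$ for all sufficiently small $\mu>0$.*

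*Proof.* Take one good value $G$ and two bad values $B_0,B_1$. We write $s\to s'$ if the donor receives $s'$ when the recipient has $s$. A mismatch earns $B_0$. Otherwise, $B_0\to G$ and $B_1\to B_0$, while $G\to B_1$ with probability $\xi$ and $G\to G$ with probability $1-\xi$.

At $\mu=0$, the set of vectors with exactly one entry $B_0$ is closed. It is reachable from every vector, because each step of
$$(B_1,B_1)\to(B_0,B_0)\to(G,G)\to(G,B_1)\to(G,B_0)$$
is possible, as is the step $(B_1,G)\to(B_0,G)$. Hence it carries every stationary distribution.

On this set at most one entry is good, so $p_{\rm out}\le1-p_{\rm in}$. Moreover, $R_t(K_t)$ is bad only if $R_t(K_t)=B_1$ or $R_{t-1}(K_t)=B_1$. Each event has probability at most $\xi$. Thus $1-\rho\le4\xi$. ∎

Taking $\xi=\delta$ and using Lemma 2 proves Theorem 1(b) for $M=2$.

### Ladder rules

We prove Theorem 1(b) for $M\ge3$.

#### Construction

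Set
$$\eta_*=\max\{4\delta,\eta/M\},\qquad\eta_1=\eta,\qquad\eta_{j+1}=\max\{2\eta_j^2,\eta_*\},$$
and stop at the first index $J$ with $\eta_J=\eta_*$. For $j<J$, we have $2\eta_j=(2\eta)^{2^{j-1}}$. If $J\ge2$, then $\eta_{J-1}>\eta_*\ge\eta/N$ gives $2^{J-2}<1+\log N$. Because $N\ge2$, in all cases
$$J<\log\log N+3.\tag{7}$$

The ladder has the values $B_{-1},B_0,G_1,B_1,\dots,G_T,B_T$, of which the $G_j$ are good. For $j\ge1$, we call $\{G_j,B_j\}$ *level* $j$. A mismatch earns $B_{-1}$. Otherwise, the donor's reputation is as follows.

| Recipient | Donor |
|---|---|
| $B_{-1}$ | $B_0$ |
| $B_j$ with $0\le j<T$ | $G_{j+1}$ |
| $B_T$ | $G_T$ |
| $G_j$ | $B_j$ with probability $\eta_j$, otherwise $G_j$ |

There are two versions.

* **Plain ladder**, used if $4\delta\ge\eta/M$. We set $T=J$, so that $\eta_T=4\delta$.
* **Clocked ladder**, used if $4\delta<\eta/M$. We set $T=J+1$ and $\eta_T=4\delta$. Each reputation also carries a counter in $\mathbb Z_M$, and the donor's counter is the recipient's counter plus one. There are two modifications. The move $G_J\to B_J$ has probability $\eta$ if the recipient's counter is 0, and probability zero otherwise. If a donor helps a $B_T$ recipient, the donor's counter is drawn uniformly at random.

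Both versions are $\eta$-conformist, so Lemma 2 gives the stability statement. The plain ladder has $2J+2$ values, which Eq. (7) bounds as claimed. It remains to bound the bias at $\mu=0$. We omit counters from the notation.

#### Reputations in the eyes of the ingroup

A *run* is a maximal time interval on which $K_t$ is constant. A new run starts with probability $\delta$ at each step, independently of the past. By stationarity, the probability of an event at a given time is $\delta$ times the expected number of its occurrences in a run. Consider a run that starts at time 1, and fix a uniformly chosen outgroup observer $L\ne K_1$.

The ingroup observer never sees a mismatch. It therefore never assigns $B_{-1}$, and it assigns each of $B_0,\dots,B_{T-1}$ at most once in the run. Any observer assigns $B_T$ with probability at most $4\delta$. Hence
$$1-p_{\rm in}\le(T+4)\delta.\tag{8}$$

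The actions in the run depend only on the ingroup observer's initial opinion and random choices. Two consecutive D actions can occur only at times 1 and 2. After a mismatch, however, $L$ needs two further consecutive D actions to reach $G_1$. Thus $L$ is on a level only before its first mismatch in the run. In particular,
$$p_{\rm in}(B_j),\ p_{\rm out}(B_j)\le\delta\quad(1\le j<T),\qquad p_{\rm in}(B_T),\ p_{\rm out}(B_T)\le4\delta.\tag{9}$$

#### Reputations in the eyes of the outgroup

Start an observer at $G_j$, with $j\le J$, and show it a fixed action sequence. Count the times before its first mismatch at which it holds one of $G_1,\dots,G_J$. Let $V_j$ be the supremum of the expected count over all sequences and initial counters.

The observer stays at $G_j$ for at most $1/\eta_j$ steps on average. This includes $G_J$ in the clocked ladder, where $1/\eta_J=M/\eta$. To survive the first D, it must move to $B_j$ at exactly the preceding step. For $j<J$, this has probability at most $\eta_j$, so
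$$V_j\le1/\eta_j+\eta_jV_{j+1}.$$
In the plain ladder, the same argument and a geometric series give $V_J\le1/[\eta_J(1-\eta_J)]$. In the clocked ladder, $V_J\le1/\eta_J$. Because $\eta_{j+1}\ge2\eta_j^2$, backward induction yields
$$V_j\le\frac2{\eta_j}\le\frac1{2\delta},\qquad\sum_{j=1}^JV_j\le\frac3{2\delta}.\tag{10}$$
For the sum, we used the fact that $\eta_1,\dots,\eta_{J-1}$ exceed $4\delta$ and decrease by a factor of at least two at each step.

These bounds apply to $L$, because the actions in the run are independent of its random choices. By symmetry of the choice of $L$, the distribution of $R_0(L)$ is a mixture of $p_{\rm in}(\cdot)$ and $p_{\rm out}(\cdot)$, so it obeys Eq. (9). We split the expected count for $L$ during the run according to $R_0(L)$.

* If $R_0(L)$ is good, the count is zero unless $A_1=\mathrm C$. Because $K_1$ is uniform among the groups other than $K_0$, that event has probability $p_{\rm out}$. The contribution is at most $p_{\rm out}/(2\delta)$.
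* The values $B_{-1}$ and $B_0$ together contribute at most $V_1\le2/\eta$.
* The values $B_j$ with $1\le j<J$ contribute at most $\sum_{j<J}\delta V_{j+1}\le3/2$.
* In the plain ladder, $B_J$ contributes at most $4\delta V_J\le2$. In the clocked ladder, $B_J$ and $B_T$ contribute nothing.

For the clocked ladder, we must also bound $p_{\rm out}(G_T)$. Appendix A shows that, when one observer is on level $T$, no other observer is on any level. If $R_t(L_t)=G_T$ and $A_t=\mathrm C$, then at time $t-1$ observer $L_t$ held $G_T$ while observer $K_t$ held a good value. This is impossible. Hence $R_t(L_t)=G_T$ requires $R_{t-1}(L_t)\in\{B_J,B_T\}$. The distribution of $R_{t-1}(L_t)$ is again a mixture of $p_{\rm in}(\cdot)$ and $p_{\rm out}(\cdot)$, so $p_{\rm out}(G_T)\le5\delta$.

In both versions, we obtain
$$p_{\rm out}\le\frac{p_{\rm out}}2+\delta\Bigl(\frac2\eta+\frac32+5\Bigr),$$
that is, $p_{\rm out}\le\delta(4/\eta+13)$. Together with Eqs. (7) and (8), this gives
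$$1-\rho\le\delta\,(\log\log N+21+4/\eta)<\delta\,(\log\log N+10/\eta).$$
This completes the proof of Theorem 1. ∎

### JG

The ladder withholds some ingroup help and relies on long runs. The next bound shows that, with many groups, both features are needed to improve on JG.

**Theorem 3.** *Every equilibrium of every rule satisfies*
$$\frac{M-1}{M}\,\rho\le\frac12+\frac34\max\Bigl\{\frac{\lambda}{1-\lambda}-\frac59,\ 0\Bigr\}(1-p_{\rm in}).\tag{11}$$
*In particular:*

*(a) If $\lambda\le5/14$, then $\rho\le M/[2(M-1)]$.*

*(b) At fixed $M$ and $\theta$, any sequence of equilibria with $p_{\rm in}\to1$ has $\limsup\rho\le M/[2(M-1)]$.*

*(c) If $M\ge3$, then $1-\rho\ge2\delta/9$.*

The proof is in Appendix B. JG has bias $(1-\mu)/2$ [3]. Thus, with many groups and rare errors, it is optimal among all rules when $\theta\le5/14$. For every $\theta$, it is optimal in the same limit among rules that keep full ingroup cooperation. Theorems 2 and 3(c) show that, at fixed $\theta$, the supremum of $\rho$ equals one exactly when $M=2$.

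### Cyclic rules

Three reputation values suffice to exceed JG. Let $S=\mathbb Z_n$ with $n\ge2$, and let only 0 be good. Under the *cyclic rule*, a donor who helps inherits the recipient's reputation $s$, and a donor who refuses receives $s-1$. The case $n=2$ is JG.

**Theorem 4.** *Fix $n$, $0<\theta<1$, and $0<\mu<1$. Under the cyclic rule,*
$$\lim_{M\to\infty}\rho=\frac{1-\mu}{n}\sum_{j=0}^{n-2}[(1-\mu)\theta]^j.$$
*The rule is stable for all sufficiently large $M$ if $b/c>1/[(1-\mu)\theta]$.*

*Proof.* Let $L$ be uniform among the groups other than $K_t$, or uniform among those other than $K_{t+1}$. Let $\tau\le t$ be the time of the latest error of $L$. The probability that $L$ occurs among $K_{\tau+1},\dots,K_{t+1}$ is at most $1/[\mu(M-1)]$.

Outside this event, the uniform value drawn at time $\tau$ has affected no action and no other observer. The reputation $R_t(L)$ is that value minus the number of subsequent D actions. Hence, as $M\to\infty$, $R_t(L)$ becomes uniform and independent of the other observers' opinions. In particular, $p_{\rm out}(s)\to1/n$.

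A donor's opinion of its recipient has distribution $\theta p_{\rm in}(s)+\delta p_{\rm out}(s)$. The prescribed action maps 0 to 0, and maps $s\ne0$ to $s-1$. Therefore, $d_s=1/n-p_{\rm in}(s)$ satisfies
$$d_{n-1}=\frac{1-\mu}n,\qquad d_s=(1-\mu)\theta\,d_{s+1}+o(1)\quad(1\le s\le n-2).$$
The formula follows from $\rho=\sum_{s=1}^{n-1}d_s+o(1)$.

For stability, condition Eq. (4) on $r_k=s$, which has probability at least $\mu/n$. The outgroup terms vanish in the limit, because $g(\mathrm C,\cdot)$ and $g(\mathrm D,\cdot)$ have the same average over $S$. The expected advantage of C tends to $b\theta(1-\mu)-c>0$ for $s=0$. For every other $s$, its limit is at most $-c$. ∎

With many groups and rare errors, the three-valued rule has bias $(1+\theta)/3$. This exceeds 1/2 when $\theta>1/2$. Its sufficient condition for stability, $b/c>1/\theta$, is the one obtained for JG in [3].

## Discussion

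The value 1/2 found in [3] is a true ceiling for many groups in two situations: when ingroup interaction is infrequent, and when ingroup cooperation is complete. When ingroup interaction is frequent, a small loss of ingroup cooperation removes almost all outgroup cooperation. Each refusal in the ladder roughly squares the fraction of outgroup observers that still approve of the chain of donors. Theorem 1(a) shows that no second-order rule does essentially better.

Masuda obtained perfect favoritism by letting donors defect against all outgroup members [2]. Our donors and observers never use group identity, although the ladder is tuned to $M$ and $\theta$. Kessinger, Tarnita and Plotkin compared specific binary norms across gossip groups [4], whereas we optimize over a whole class of rules. Studies of individual observers have shown that stern judging and the third-order judging rule generate factions [7, 8]. In our model, the groups are given and the quantity bounded is the bias between them.

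The squaring of the probabilities $\eta_j$ is adapted from the cautious search of Kleinberg and Leighton, who obtained a double-logarithmic regret for pricing against a fixed unknown valuation [9]. Pricing against a moving valuation is studied in [10]. In our problem, the target is a randomly switching group, the tests are arbitrary subsets, and anonymous observers must carry out the search while donors retain an incentive to comply. Redrawing a counter after a collision is an idea from decentralized channel access [11]. Conditioning on the redraw times in Lemma 1 is an instance of the standard device of revealing side information. None of our proofs relies on results from these papers.

The results have several limits. The bounds do not cover rules that use the donor's previous reputation. Stability refers to rare mutant action rules, and not to competition between assignment rules. We have not quantified how small $\mu$ must be in Theorems 1(b) and 2, and the additive constants in Theorem 1 are not optimized. With many groups and rare errors, we do not know whether JG is optimal for $5/14<\theta\le1/2$.

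## Conclusion

Under groupwise information sharing with $\theta\ge15/16$, the least distance from perfect ingroup favoritism that second-order rules can approach is
$$(1-\theta)\left(\log_2\log_2\min\{M,1/(1-\theta)\}+O(1)\right).$$
For any $b>c$, stable rules attain this expression when $\theta$ is close enough to one and errors are sufficiently rare, with a constant that depends on $b/c$. Impartial rules can therefore sustain nearly complete discrimination between groups.

## Appendices

### A. Separation of observers in the clocked ladder

Let $M\ge3$ and $\mu=0$. We show that, almost surely in any stationary chain, all observers on a level are on the same level and at most one is on level $T$.

*Step 1: consecutive D actions occur.* Fix a group $m$. From any state, with positive probability, $K_t$ remains at $m$ while observer $m$ climbs to $G_T$ and stays there. During the resulting string of C actions, every other observer can move to a bad value. It is then sent to $B_{-1}$ and remains there. We may also require that each counter drawn at random on the way takes the value it would have had by incrementing.

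If $K_t$ next moves to another group for two steps, both actions are D. Because the state space is finite, two consecutive D actions have almost surely occurred before any given time.

*Step 2: the levels agree.* The values $B_j$ with $j\ge1$ are assigned only after C, and $B_0$ is assigned only after D. Hence only $B_{-1}$, $B_0$, and $G_1$ are present after two consecutive D actions.

Until the next such pair, nobody else enters a level. A C action leaves the surviving observers on their level. A D action raises all of them by one level, or keeps them on level $T$. Thus all observers on a level are on the same level. Those on level $T$ moved from $G_J$ to $B_J$ at the same step, so their counters are equal.

*Step 3: the counters are distinct.* An observer draws a new counter only if it holds $B_T$ while the ingroup observer holds a good value. By Step 2, the ingroup observer then holds $G_T$ with the same counter, which it increments. Consequently, the number of distinct counters never decreases. By stationarity, it is almost surely constant in time.

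Suppose that observers $k$ and $\ell$ share a counter with positive probability. Apply Step 1 with a third group $m$, so that both hold $B_{-1}$ with equal counters. Let $K_t$ then remain at $k$, and let both observers make the same random choices until they reach $G_T$. Next, let $\ell$ move to $B_T$ while $k$ stays at $G_T$. The following action is C, and $\ell$ may draw a counter that nobody else holds.

This sequence has positive probability and increases the number of distinct counters, which is a contradiction. Hence all counters are distinct, and Step 2 allows at most one observer on level $T$. ∎

### B. Proof of Theorem 3

Apply Lemma 1 with $W(y)=\min\{3y,1\}/4$. Put $\beta=\lambda/(1-\lambda)$, $w=y-x$, and
$$U(z)=W(z)+W(1-z)-z=\min\Bigl\{\frac{1-z}4,\ \frac12-z,\ 1-\frac{7z}4\Bigr\}.$$
Equations (2) and (3) give
$$\frac{M-1}M\rho=\mathbb E\bigl[x/y+U(z)+\beta\Delta-h(y)\bigr].$$
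The function $U$ is decreasing, so $U(z)\le U(x)$. Also, $0\le y\Delta\le W(w)\le3w/4$ and $\mathbb E[w/y]=1-p_{\rm in}$. Equation (11) therefore follows once we show that
$$F=x+y\bigl[U(x)-\tfrac12\bigr]+\tfrac59\,y\Delta-W(y)\le0.$$

* If $y\le1/3$, then $\Delta=0$ and $U(x)\le1/4$, so $F\le x-y\le0$.

* If $x\ge1/3$, then $y\Delta=W(w)$ and $U(x)\le1/2-x$. Hence
$$F\le-\bigl(x-\tfrac12\bigr)^2-xw+\tfrac5{12}\min\{w,\tfrac13\}.$$
This is nonpositive for $x\ge5/12$. For $x<5/12$, it is largest at $w=1/3$, where it equals $-(x-1/3)^2$.

* If $x<1/3<y$, then
$$4F=4x-(x+w)(1+x)+\tfrac59\bigl(3x+\min\{3w,1\}-1\bigr)-1.$$
This is largest at $w=1/3$, where it equals $-(1/3-x)(4-x)\le0$.

This proves Eq. (11), and parts (a) and (b) are immediate.

For (c), we may assume $\rho\ge0$. Put $d=1-\rho$, so that $d\ge1-p_{\rm in}$. Equation (11) with $M\ge3$ gives $\frac23(1-d)\le\frac12+\frac34\beta d$. Hence $\frac16\le\frac34(1+\beta)d$, and $d\ge\frac29(1-\lambda)\ge\frac29\delta$. ∎
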